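\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{An Elementary Proof of Semiparametric Efficiency under Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klaassen and Susyanto showed how to modify an efficient estimator of the
Euclidean parameter of a (semi)parametric model so that it becomes efficient
in a submodel defined by smooth equality constraints. We give a shorter and
more elementary proof of their theorem, under the same conditions. The proof
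uses neither the implicit function theorem nor coordinates on the constraint
set, and it computes no projection. It rests on the symmetry of one matrix and
on one classical inequality, which we prove by minimizing a continuous function
over a ball.
\end{abstract}

\section{Introduction}\label{intro}

Suppose we observe independent $X_1,\dots,X_n$ with a common distribution from
the regular semiparametric model
\begin{equation}\label{P}
\cP=\{P_{\theta,G}:\theta\in\Theta,\ G\in\mathcal G\},
\qquad \Theta\subset\R^k\text{ open}.
\end{equation}
The nuisance parameter $G$ may have finite or infinite dimension. An estimator
$\hat\theta_n$ of $\theta$ is called efficient within $\cP$ if, under
$P_{\theta,G}$,
\begin{equation}\label{eff}
\hat\theta_n=\theta+\frac1n\sum_{i=1}^n\tilde\ell(X_i;\theta,G,\cP)
+o_p(n^{-1/2}),
\end{equation}
where $\tilde\ell(\cdot;\theta,G,\cP)$ is the efficient influence function.
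The covariance matrix of this function is the information bound
$I^{-1}(\theta,G,\cP)$. Efficiency within a submodel is defined in the same
way, with the efficient influence function of the submodel.

Let $S:\R^k\to\R^d$, $d<k$, be continuously differentiable, with a Jacobian
$\dot S(\cdot)$ of rank $d$ on $\Theta$. The knowledge that $S$ vanishes at
the true parameter leaves us with
\begin{equation}\label{Q}
\cQ=\{P_{\theta,G}\in\cP:S(\theta)=0\}.
\end{equation}
Klaassen and Susyanto (2016), referred to below as KS, apply one weighted
Newton step for the equation $S(\theta)=0$ to $\hat\theta_n$ and then move to
the nearest zero of $S$. Their Theorem 3.1 states that the result is efficient
within $\cQ$. Our purpose is to simplify its proof.

For nonparametric models, efficient estimation under constraints is treated by
Levit (1975), Hipp (1991), and Bickel, Klaassen, Ritov and Wellner (1993),
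abbreviated BKRW. For parametric models, restricted maximum likelihood goes
back to Aitchison and Silvey (1958), and the matrix $V$ below is the
constrained Cram\'er--Rao bound of Gorman and Hero (1990) and Marzetta (1993).
Semiparametric submodels that come with a parametrization are the subject of
Klaassen and Susyanto (2015). More recently, Sun, Lin and Liu (2025) have
developed efficiency theory on Riemannian parameter manifolds, and Do and
Lozano (2026) have given Cram\'er--Rao bounds for arbitrary constraint sets.

The only earlier proof of the theorem known to us is that of KS. We refer to
their arXiv version, not having seen the text of the journal version. They
parametrize the zero set of $S$ by the implicit function theorem and choose a
basis of its tangent directions. They then solve the normal equations for a
projection of the influence function, and remove the basis again by a matrix
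identity from their 2015 paper. This yields a lower bound, whose sharpness
follows from an expansion of the estimator. The parametrization is used once
more to construct a zero of $S$ close to the Newton step.

We dispense with the parametrization, the basis, the projection and the matrix
identity. All we need to know about the zero set is that a point at which $S$
is small lies close to a zero. More precisely, write $|\cdot|$ for the
Euclidean norm and let $\theta_0\in\Theta$ be a zero of $S$. Then there is a
$c>0$ such that
\begin{equation}\label{bound}
\text{for every $\theta$ near $\theta_0$, some $\zeta\in\Theta$ has }
S(\zeta)=0\text{ and }|\zeta-\theta|\le |S(\theta)|/c.
\end{equation}
This inequality and its use for finding tangent directions go back to
Lyusternik (1934); see also Dontchev and Rockafellar (2014). The short proof
that we include is a finite-dimensional form of the argument of Ioffe (1979),
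which is based on the variational principle of Ekeland (1974). Identifying an
efficient influence function by checking its definition is standard practice.
From KS we retain the differentiation of the constraint along a path, the
splitting of the efficient score into an ordinary score and a nuisance tangent,
and the linearization of $S(\hat\theta_n)$. Our contribution is to show that
these steps and \eqref{bound} already give the whole theorem.

Section \ref{influence} identifies the efficient influence function within
$\cQ$, and Section \ref{estimator} states and proves the theorem. An example
follows in Section \ref{example} and a summary in Section \ref{conclusion}.
Appendix \ref{zero} proves \eqref{bound}.

\section{Efficient Influence Functions without Projection}\label{influence}

Fix $P_0=P_{\theta_0,G_0}\in\cQ$ and write $E$ for expectation under $P_0$. We
recall the definitions, for which see Chapter 25 of Van der Vaart (1998). A
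\emph{path} with \emph{score} $g\in L_2^0(P_0)$ is a family $P_\eta$,
$|\eta|<\epsilon$, of distributions in the model such that
\[
\int\Big(\sqrt{dP_\eta}-\sqrt{dP_0}-\tfrac12\eta g\sqrt{dP_0}\Big)^2
=o(\eta^2),\qquad\eta\to0.
\]
The \emph{tangent space} of the model, indicated by a dot, is the closed linear
span of the scores. A $k$-vector $\psi$ of elements of $L_2^0(P_0)$ is a
\emph{gradient} of $\theta$ if
\begin{equation}\label{gradient}
\theta(P_\eta)=\theta_0+\eta E(\psi g)+o(\eta)
\end{equation}
along every path in the model. The \emph{efficient influence function} is the
gradient whose components lie in the tangent space. It is unique, since the
difference of two such gradients both lies in that space and is orthogonal to
it.

The conditions of KS on $\cP$ are the following, at each $P_0$.
\begin{itemize}
\item[(C1)] The parametric model $\cP_1=\{P_{\theta,G_0}:\theta\in\Theta\}$ is
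regular. In particular it is differentiable in quadratic mean at $\theta_0$,
with score vector $\dot\ell$.
\item[(C2)] The parameter $\theta$ is pathwise differentiable within $\cP$. Its
efficient influence function $\tilde\ell=\tilde\ell(\cdot;\theta_0,G_0,\cP)$
has the nonsingular covariance matrix $I^{-1}=I^{-1}(\theta_0,G_0,\cP)$.
\item[(C3)] With $\cP_2=\{P_{\theta_0,G}:G\in\mathcal G\}$ we have
$\dot\cP=\dot\cP_1+\dot\cP_2$, and the efficient score $\ell^*=I\tilde\ell$ is
the componentwise projection of $\dot\ell$ on the orthocomplement of
$\dot\cP_2$ in $\dot\cP$.
\end{itemize}
Of (C3) we use only that the components of $\dot\ell-\ell^*$ belong to
$\dot\cP_2$.

Let $J$ be the $k\times k$ identity matrix, write $\dot S=\dot S(\theta_0)$,
and put
\[
K=I^{-1}\dot S^T(\dot SI^{-1}\dot S^T)^{-1},\qquad A=J-K\dot S,
\]
\begin{equation}\label{V}
V=AI^{-1}=I^{-1}-I^{-1}\dot S^T(\dot SI^{-1}\dot S^T)^{-1}\dot SI^{-1}.
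\end{equation}
As $\dot SK$ is the $d\times d$ identity matrix and $I$ is symmetric,
\begin{equation}\label{facts}
\dot SA=0,\qquad \dot SV=0,\qquad V^T=V.
\end{equation}
We claim that
\begin{equation}\label{claim}
\tilde\ell(\cdot;\theta_0,G_0,\cQ)=A\tilde\ell=V\ell^*,
\end{equation}
and we check the two defining properties.

\medskip\noindent
\emph{$A\tilde\ell$ is a gradient within $\cQ$.}
A path in $\cQ$ with score $g$ is also a path in $\cP$, so \eqref{gradient}
holds with $\psi=\tilde\ell$. Differentiating $S(\theta(P_\eta))=0$ at $\eta=0$
gives $\dot SE(\tilde\ell g)=0$. Hence
$E(A\tilde\ell g)=(J-K\dot S)E(\tilde\ell g)=E(\tilde\ell g)$, and
\eqref{gradient} holds with $\psi=A\tilde\ell$ too.

\medskip\noindent
\emph{The components of $V\ell^*$ lie in $\dot\cQ$.}
By \eqref{facts}, each component has the form $v^T\ell^*$, where $v$ is a
column of $V$ and so $\dot Sv=0$. Thus $S(\theta_0+\eta v)=o(\eta)$, and
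\eqref{bound} provides zeros $\theta_\eta=\theta_0+\eta v+o(\eta)$ of $S$ in
$\Theta$. By (C1), $P_{\theta_\eta,G_0}$ is a path in $\cQ$ with score
$v^T\dot\ell$. Moreover $\dot\cP_2\subset\dot\cQ$, because $\cP_2\subset\cQ$.
Therefore
\[
v^T\ell^*=v^T\dot\ell-v^T(\dot\ell-\ell^*)\in\dot\cQ .
\]

This proves \eqref{claim}. By \eqref{facts}, the information bound within $\cQ$
equals
\begin{equation}\label{cov}
AI^{-1}A^T=VA^T=V-(\dot SV)^TK^T=V.
\end{equation}

\section{Efficiency of the Constrained Estimator}\label{estimator}

The Newton step is designed to make $S$ small. By \eqref{bound} it must then
end close to the constraint set, and this gives the theorem.

\begin{thm}[Klaassen and Susyanto]\label{main}
Let $\cP$ satisfy {\rm(C1)--(C3)}, and let $S$ and $\cQ$ be as in Section
\ref{intro}. Let $\hat\theta_n$ be efficient within $\cP$ and let $\hat I_n$
estimate $I(\theta,G,\cP)$ consistently. For any norm $\|\cdot\|$ on $\R^k$,
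set
\[
\hat K_n=\hat I_n^{-1}\dot S^T(\hat\theta_n)
\big(\dot S(\hat\theta_n)\hat I_n^{-1}\dot S^T(\hat\theta_n)\big)^{-1},
\]
\begin{equation}\label{estimators}
\theta_n^*=\hat\theta_n-\hat K_nS(\hat\theta_n),\qquad
\tilde\theta_n\in\argmin_{\zeta:\,S(\zeta)=0}\|\zeta-\theta_n^*\|.
\end{equation}
Then, at every $P_0=P_{\theta_0,G_0}\in\cQ$, the estimator $\tilde\theta_n$ is
efficient within $\cQ$, with efficient influence function
\begin{equation}\label{eif}
\tilde\ell(\cdot;\theta_0,G_0,\cQ)
=\tilde\ell-I^{-1}\dot S^T(\dot SI^{-1}\dot S^T)^{-1}\dot S\tilde\ell .
\end{equation}
Under $P_0$, the limit law of $\sqrt n(\tilde\theta_n-\theta_0)$ is
$\mathcal N(0,V)$ with $V$ from \eqref{V}, and
\begin{equation}\label{equiv}
\tilde\theta_n-\theta_n^*=o_p(n^{-1/2}).
\end{equation}
\end{thm}

The minimum in \eqref{estimators} is attained because the zero set of $S$ is
closed, and any measurable choice of minimizer is allowed. The inverses in
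$\hat K_n$ exist with probability tending to one. Where they do not,
$\hat K_n$ may be defined arbitrarily.

\begin{proof}
By \eqref{eff} and the central limit theorem,
$\Delta_n=\hat\theta_n-\theta_0=O_p(n^{-1/2})$. Hence
$S(\hat\theta_n)=\dot S\Delta_n+o_p(n^{-1/2})$, and $\hat K_n=K+o_p(1)$ by
continuity. It follows that
\begin{equation}\label{linear}
\theta_n^*-\theta_0=\Delta_n-\hat K_nS(\hat\theta_n)=A\Delta_n+o_p(n^{-1/2}).
\end{equation}
Expanding $S$ at $\theta_0$ once more and using $\dot SA=0$, we find
\[
S(\theta_n^*)=\dot SA\Delta_n+o_p(n^{-1/2})=o_p(n^{-1/2}).
\]
Now $\tilde\theta_n$ is a nearest zero to $\theta_n^*$, and all norms on $\R^k$
are equivalent. So by \eqref{bound} there is a constant $C$ such that
\begin{equation}\label{residual}
|\tilde\theta_n-\theta_n^*|\le C|S(\theta_n^*)|
\end{equation}
with probability tending to one. This proves \eqref{equiv}. Combining
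\eqref{equiv}, \eqref{linear} and \eqref{eff}, we obtain
\[
\tilde\theta_n=\theta_0+\frac1n\sum_{i=1}^nA\tilde\ell(X_i)+o_p(n^{-1/2}).
\]
By \eqref{claim} this is efficiency within $\cQ$, with the efficient influence
function \eqref{eif}. The limit law follows from \eqref{cov} and the central
limit theorem.
\end{proof}

\begin{rem}
Efficiency has its usual optimality consequences. By Lemma 25.23 of Van der
Vaart (1998), an estimator that is asymptotically linear in the efficient
influence function is regular, so $\tilde\theta_n$ is regular within $\cQ$. By
his Theorem 25.20 and \eqref{cov}, every regular estimator within $\cQ$ has
asymptotic covariance matrix at least $V$, and if the scores form a convex
cone, its limit law has $\mathcal N(0,V)$ as a convolution factor. Neither
result was needed in the proof.
\end{rem}

\begin{rem}
As in Section 2 of KS, our paths need only be differentiable at $\eta=0$. The
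theorem remains true if only regular one-dimensional submodels count as paths,
as in BKRW. The one step affected is the choice of $\theta_\eta$ for $v\ne0$ in
Section \ref{influence}. The vector field
\[
F(\theta)=v-\dot S^T(\theta)\big(\dot S(\theta)\dot S^T(\theta)\big)^{-1}
\dot S(\theta)v
\]
is continuous on $\Theta$, with $F(\theta_0)=v$ and
$\dot S(\theta)F(\theta)=0$. By Peano's existence theorem, the equation
$d\theta_\eta/d\eta=F(\theta_\eta)$ has a continuously differentiable local
solution through $\theta_0$. Along it $S$ has derivative zero and hence
vanishes. By (C1) and the chain rule, $P_{\theta_\eta,G_0}$ is, for small
$|\eta|$, a regular submodel of $\cQ$ with score $v^T\dot\ell$ at $\eta=0$.
\end{rem}

\begin{rem}\label{rate}
Inequality \eqref{residual} also gives a rate. If $\dot S(\cdot)$ is Lipschitz
near $\theta_0$, then $\tilde\theta_n-\theta_n^*=O_p(1/n)$, however slowly
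$\hat I_n$ converges. Indeed,
$S(\hat\theta_n)+\dot S(\hat\theta_n)(\theta_n^*-\hat\theta_n)=0$ by
construction, so expanding $S$ at $\hat\theta_n$ gives
$S(\theta_n^*)=O_p(|\theta_n^*-\hat\theta_n|^2)=O_p(1/n)$.
\end{rem}

\section{Example}\label{example}

Applications to location-scale, copula and regression models are given in
Section 4 of KS. We work out a case mentioned in their Introduction, in which
all quantities are explicit.

\begin{exam}\textbf{Normal mean on the unit circle}

Let $X_i$ have the $\mathcal N(\theta,J)$ distribution with
$\theta\in\R^2\setminus\{0\}$, and let $S(\theta)=|\theta|^2-1$. Take
$\hat\theta_n=\bar X_n$, $\hat I_n=J$ and the Euclidean norm. With
$R_n=|\bar X_n|$ we get
\[
\theta_n^*=\frac{R_n^2+1}{2R_n^2}\,\bar X_n,\qquad
\tilde\theta_n=\frac{\bar X_n}{R_n},\qquad
|\tilde\theta_n-\theta_n^*|=\frac{(R_n-1)^2}{2R_n}.
\]
If $|\theta_0|=1$, then $\tilde\theta_n$ is efficient with
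$V=J-\theta_0\theta_0^T$, and $2n|\tilde\theta_n-\theta_n^*|$ has a $\chi^2_1$
limit law. So the rate in Remark \ref{rate} cannot be improved. If the true
mean is off the circle, then $|\tilde\theta_n-\theta_n^*|$ has a positive
limit. This is why \eqref{equiv} is proved, both here and in KS, for
distributions in $\cQ$.
\end{exam}

\section{Conclusion}\label{conclusion}

The theorem of Klaassen and Susyanto follows from two applications of
\eqref{bound}. At the points $\theta_0+\eta v$, with $v$ a column of the
symmetric matrix $V$, it shows that the gradient $A\tilde\ell=V\ell^*$ lies in
the tangent space of $\cQ$ and is therefore the efficient influence function.
At the point $\theta_n^*$, it shows that passing to the nearest zero of $S$
leaves the influence function $A\tilde\ell$ of the Newton step unchanged.

\appendix

\section{Existence of a Nearby Zero}\label{zero}

\begin{lem}[Lyusternik]
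Let $S$ be a continuously differentiable map from an open set
$\Theta\subset\R^k$ to $\R^d$. Suppose that $S(\theta_0)=0$ and that
$\dot S(\theta_0)$ has rank $d$. Then there are $c,\delta>0$ such that,
whenever $|\theta-\theta_0|<\delta$, some $\zeta\in\Theta$ satisfies
$S(\zeta)=0$ and $|\zeta-\theta|\le|S(\theta)|/c$.
\end{lem}

\begin{proof}
Since $\dot S^T(\theta_0)$ is injective and $\dot S(\cdot)$ is continuous, we
can choose $c,\delta>0$ such that the ball $B=\{z:|z-\theta_0|\le2\delta\}$
lies in $\Theta$ and $|\dot S^T(z)u|>c$ for all $z\in B$ and all unit vectors
$u\in\R^d$. Given $\theta$ with $|\theta-\theta_0|<\delta$, let $\zeta$
minimize the continuous function
\[
f(z)=|S(z)|+c|z-\theta|
\]
over $B$. From $f(\zeta)\le f(\theta)$ we get $c|\zeta-\theta|\le|S(\theta)|$.
From $f(\zeta)\le f(\theta_0)$ we get
$|\zeta-\theta|\le|\theta_0-\theta|<\delta$, so $\zeta$ is an interior point of
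$B$.

Suppose $S(\zeta)\ne0$. Then $|S(\cdot)|$ is differentiable at $\zeta$ with
gradient $w=\dot S^T(\zeta)S(\zeta)/|S(\zeta)|$, and $|w|>c$. For small $t>0$
this gives
\[
f(\zeta-tw)\le f(\zeta)-t|w|^2+ct|w|+o(t)<f(\zeta),
\]
which contradicts the choice of $\zeta$. Hence $S(\zeta)=0$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}

\item Aitchison, J. and Silvey, S.D. (1958). Maximum-likelihood estimation of
parameters subject to restraints. \emph{Ann. Math. Statist.} \textbf{29},
813--828.

\item Bickel, P.J., Klaassen, C.A.J., Ritov, Y. and Wellner, J.A. (1993).
\emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns
Hopkins University Press, Baltimore.

\item Do, H. and Lozano, A. (2026). Cram\'er--Rao bound for arbitrarily
constrained sets. arXiv:2601.19539.

\item Dontchev, A.L. and Rockafellar, R.T. (2014). \emph{Implicit Functions and
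Solution Mappings}, 2nd ed. Springer, New York.

\item Ekeland, I. (1974). On the variational principle. \emph{J. Math. Anal.
Appl.} \textbf{47}, 324--353.

\item Gorman, J.D. and Hero, A.O. (1990). Lower bounds for parametric
estimation with constraints. \emph{IEEE Trans. Inform. Theory} \textbf{36},
1285--1301.

\item Hipp, C. (1991). Efficient estimation under constraints.
\emph{Kybernetika} \textbf{27}, 100--113.

\item Ioffe, A.D. (1979). Regular points of Lipschitz functions. \emph{Trans.
Amer. Math. Soc.} \textbf{251}, 61--69.

\item Klaassen, C.A.J. and Susyanto, N. (2015). Semiparametrically efficient
estimation of constrained Euclidean parameters. arXiv:1508.03416. Journal
version: \emph{Electron. J. Statist.} \textbf{11} (2017), 3120--3140.

\item Klaassen, C.A.J. and Susyanto, N. (2016). Semiparametrically efficient
estimation of Euclidean parameters under equality constraints.
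arXiv:1606.07749. Journal version: \emph{J. Statist. Plann. Inference}
\textbf{201} (2019), 120--132.

\item Levit, B.Ya. (1975). On the efficiency of a class of non-parametric
estimates. \emph{Theory Probab. Appl.} \textbf{20}, 723--740.

\item Lyusternik, L.A. (1934). On conditional extrema of functionals (in
Russian). \emph{Mat. Sbornik} \textbf{41}, 390--401.

\item Marzetta, T.L. (1993). A simple derivation of the constrained multiple
parameter Cram\'er--Rao bound. \emph{IEEE Trans. Signal Process.} \textbf{41},
2247--2249.

\item Sun, L., Lin, Z. and Liu, L. (2025). Toward an asymptotic efficiency
theory on regular parameter manifolds. arXiv:2510.13703.

\item Van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge
University Press, Cambridge.

\end{list}

\end{document}
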